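# Resolvents of equilibrium problems with no convergent nonconstant orbit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X$ be a closed convex subset of the unit sphere of a Hilbert space with diameter less than $\pi/2$. The iterates of the resolvent of an equilibrium problem on $X$ are known to be $\Delta$-convergent. When the sphere is infinite-dimensional and $X$ has nonempty interior, we construct a problem with a unique solution for which no nonconstant orbit has a convergent subsequence. We obtain a similar example for the proximal point algorithm with bounded step sizes in infinite-dimensional Hilbert spaces. We also show that the failure is never uniform: whenever the solution is unique and interior to $X$, orbits starting a fixed distance or more away from it come arbitrarily close to it.

*Key words and phrases.* equilibrium problem, resolvent, Hilbert sphere, proximal point algorithm, $\Delta$-convergence.

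## 1. INTRODUCTION

Given a set $K$ and a bifunction $f\colon K\times K\to\mathbb R$, the equilibrium problem of Blum and Oettli [4] asks for a point $z\in K$ with
$$f(z,y)\ge 0\qquad(y\in K).$$
A standard way to approximate a solution is to iterate a resolvent of $f$. If $f(z,y)=g(y)-g(z)$ for a convex function $g$, this is the proximal point algorithm.

In Hilbert spaces, such methods converge weakly [5, 6], but they need not converge in norm. Counterexamples were found by Genel and Lindenstrauss [8] for averaged nonexpansive mappings, by Baillon [1] for gradient flows, and by Güler [9] for the proximal point algorithm; see also Hundal [10] and Bauschke et al. [2]. These works establish the failure for suitably chosen initial points. Kopecká and Paszkiewicz [15] found three orthogonal projections such that every nonzero vector has a divergent sequence of products, but the order of the projections depends on the vector.

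In 2021, Kimura [12] defined a resolvent $R_f$ on admissible complete CAT(1) spaces by means of the logarithmic cosine function. His final theorem states that $\{R_f^nx\}$ is $\Delta$-convergent to a solution if the space has the convex hull finite property and diameter less than $\pi/2$. His concrete examples are closed convex subsets of Hilbert spheres. Convergence in the metric has been obtained for modified schemes; see, for instance, Kimura and Kohsaka [14]. The Hilbert space counterexamples do not apply directly to spheres, where even the distance from a convex set need not be convex.

In this paper, we show that Kimura's theorem cannot be improved to convergence in the metric *for even one nontrivial initial point*. Let $X$ be a closed convex subset of an infinite-dimensional Hilbert sphere with diameter less than $\pi/2$, and let $o$ be an interior point of $X$. We construct an equilibrium problem whose only solution is $o$ and for which every orbit starting at $x\ne o$ stays a positive distance away from $o$ (Theorem 4.2). On the way, we obtain a differentiable strictly convex function on a Hilbert space with the same behavior for the gradient flow and for the proximal point algorithm with bounded step sizes (Theorem 3.4). To our knowledge, failure at every nontrivial initial point is new even in Hilbert spaces. Finally, we show that no equilibrium problem with a unique interior solution makes this failure uniform (Theorem 5.2).

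Our proofs use three earlier ideas. Moving a point through infinitely many dimensions by small turns, with little loss of norm, underlies [1, 8, 10]. Rayleigh quotients are a standard tool for homogeneous gradient flows; see [7]. Convex functions on spherical balls in the form of a high power of a quotient go back to Kendall [11]; see also Yokota [16]. The new ingredient is a family of nested cones which passes, in a Lipschitz manner, from the whole space to the origin.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space of dimension at least two. Its unit sphere $S_H$ carries the metric $d(x,y)=\arccos\langle x,y\rangle$. Throughout the paper, $X$ is a nonempty closed convex subset of $S_H$ with $\operatorname{diam}X<\pi/2$. Interiors and open balls $B(x,r)$ are taken in $S_H$, and convexity on $X$ is understood along geodesics.

Let $K$ be a nonempty closed convex subset of $X$. The metric projection $P_K\colon X\to K$ satisfies
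$$\langle x,y\rangle\le\langle x,P_Kx\rangle\langle P_Kx,y\rangle\qquad(x\in X,\ y\in K).\tag{2.1}$$
As in [12], we consider bifunctions $f\colon K\times K\to\mathbb R$ with the following properties.

- (E1) $f$ vanishes on the diagonal;
- (E2) $f(y,z)+f(z,y)\le0$ for $y,z\in K$;
- (E3) $f$ is convex and lower semicontinuous in the second variable;
- (E4) $\limsup_{t\downarrow0}f(c(t),y)\le f(c(0),y)$ for each $y\in K$ and each geodesic $c$ in $K$.

We write $\operatorname{Equil}f$ for the set of solutions. A sequence in $X$ is $\Delta$-convergent to $x_0$ if, for each subsequence $\{x_{n_k}\}$, the point $x_0$ is the unique minimizer of $\limsup_k d(x_{n_k},\cdot)$ on $X$. The limit of any convergent subsequence must then be $x_0$.

The next theorem collects Theorems 4.6 and 5.8 and inequality (4.4) of [12]. They apply to $X$ by the last paragraph of that paper.

**Theorem 2.1** (Kimura [12]). *Suppose that $f$ satisfies (E1)–(E4). For each $x\in X$, there is exactly one point $z=R_fx\in K$ such that*
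$$f(z,y)-\log\langle x,y\rangle+\log\langle x,z\rangle\ge0\qquad(y\in K).$$
*This point satisfies*
$$f(z,y)\ge\frac{d(y,z)}{\sin d(y,z)}\left(\frac{\langle x,y\rangle}{\langle x,z\rangle}-\langle y,z\rangle\right)\qquad(y\in K\setminus\{z\}).\tag{2.2}$$
*For $x_1,x_2\in X$,*
$$\frac{\langle x_1,R_fx_2\rangle}{\langle x_1,R_fx_1\rangle}+\frac{\langle x_2,R_fx_1\rangle}{\langle x_2,R_fx_2\rangle}\le2\langle R_fx_1,R_fx_2\rangle.\tag{2.3}$$
*Moreover, $\operatorname{Fix}R_f=\operatorname{Equil}f\neq\emptyset$, and every orbit $\{R_f^nx\}$ is $\Delta$-convergent to a point of this set.*

**Theorem 2.2** (Kimura–Kohsaka [13]; see [12, Theorem 2.3]). *A real-valued lower semicontinuous convex function on $K$ is bounded below.*

If $o\in\operatorname{Equil}f$, then $f(R_fx,o)\le0$ by (E2). Hence (2.2) gives
$$\langle x,o\rangle\le\langle x,R_fx\rangle\langle R_fx,o\rangle.\tag{2.4}$$
In particular, $d(R_f^nx,o)$ is nonincreasing in $n$. When $\operatorname{Equil}f=\{o\}$, we put
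$$\ell_f(x)=\lim_{n\to\infty}d(R_f^nx,o).$$

We also need some standard facts about cones; see [3]. Let $C$ be a closed convex cone in a Hilbert space, $P$ the projection onto $C$, and $Q=I-P$. Then
$$\langle Qv,Pv\rangle=0,\qquad\langle Qv,c\rangle\le0\quad(c\in C).\tag{2.5}$$
The function $\operatorname{dist}(\cdot,C)=\|Q(\cdot)\|$ is convex and positively homogeneous. The mapping $Q$ is the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$, it is positively homogeneous, and $\|Qv-Qv'\|^2\le\langle Qv-Qv',v-v'\rangle$.

## 3. A CONVEX FUNCTION BUILT FROM NESTED CONES

In this section, $V$ is an infinite-dimensional real Hilbert space.

**Lemma 3.1.** *There is a decreasing family $\{C_\tau\}_{\tau\in\mathbb R}$ of nonzero closed convex cones in $V$ such that, for every unit vector $u$, the function $\tau\mapsto\operatorname{dist}(u,C_\tau)$ is $5$-Lipschitz, tends to $0$ as $\tau\to-\infty$, and tends to $1$ as $\tau\to+\infty$.*

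*Proof.* First let $V=\ell^2(\mathbb Z)$, with standard basis $\{e_n\}$. For $n\in\mathbb Z$ and $s\in[0,1]$, put
$$C_{n+s}=\{v\mid v_i\le v_{i+1}\text{ for all }i<n,\ \ v_n+s(v_{n+1}-2v_n)\ge0\}.$$
The conditions for $i<n$ imply $v_n\ge0$, because $v_i\to0$ as $i\to-\infty$. Hence the two descriptions of $C_{n+1}$ agree, and the family is decreasing. Each cone is nonzero since $e_n\in C_n$. The union contains all finitely supported sequences, so it is dense. The intersection consists of the nondecreasing sequences in $\ell^2(\mathbb Z)$, so it is $\{0\}$.

Let $0\le s\le s'\le1$ and $v\in C_{n+s}$. The functional $v\mapsto v_n+s'(v_{n+1}-2v_n)$ takes the value $1$ at $e_n+2e_{n+1}$, and its value at $v$ is at least $-\sqrt5(s'-s)\|v\|$. Therefore
$$v+\sqrt5(s'-s)\|v\|(e_n+2e_{n+1})\in C_{n+s'},$$
and so
$$\operatorname{dist}(v,C_{n+s'})\le5(s'-s)\|v\|.\tag{3.1}$$

A general $V$ is an orthogonal sum of copies of $\ell^2(\mathbb Z)$, and we impose the above conditions in each summand. The union of the cones is still dense, their intersection is still $\{0\}$, and (3.1) follows by adding squares.

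Let $P_\tau$ be the projection onto $C_\tau$. Applying (3.1) to $P_{n+s}u$, whose norm is at most $1$, we obtain the Lipschitz bound on each interval $[n,n+1]$, and hence on $\mathbb R$. The limit at $-\infty$ follows from density. As $\tau\to+\infty$, every weak cluster point of $P_\tau u$ belongs to all the cones. Thus $P_\tau u\to0$ weakly, and $\|P_\tau u\|^2=\langle P_\tau u,u\rangle\to0$. This gives the limit at $+\infty$. $\square$

Put $Q_\tau=I-P_\tau$. If $\tau\le\sigma$, then $P_\sigma v\in C_\tau$, and (2.5) yields
$$\langle Q_\tau v,Q_\sigma v\rangle=\|Q_\tau v\|^2-\langle Q_\tau v,P_\sigma v\rangle\ge\|Q_\tau v\|^2.\tag{3.2}$$
Consequently $\|Q_\sigma v-Q_\tau v\|^2\le\|Q_\sigma v\|^2-\|Q_\tau v\|^2$, and $Q_\tau v$ is continuous in $\tau$.

Let $m$ be the probability measure on $\mathbb R$ with
$$m([\tau,+\infty[)=M(\tau)=\exp(-e^\tau).$$
We define
$$N(v)=\left(\int\|Q_\tau v\|^2\,dm(\tau)\right)^{1/2},\qquad Av=\int Q_\tau v\,dm(\tau).$$
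The function $N$ is convex and positively homogeneous. Since $m$ has full support, Lemma 3.1 shows that $0<N(v)<\|v\|$ for $v\ne0$. The mapping $A$ is positively homogeneous and nonexpansive, and it is the Fréchet gradient of $N^2/2$. Since $\langle Q_\tau v,v'\rangle\le\langle Q_\tau v,Q_\tau v'\rangle$ by (2.5), we have
$$\langle Av,v\rangle=N(v)^2,\qquad\langle Av,v'\rangle\le N(v)N(v').\tag{3.3}$$

For a unit vector $u$, put
$$q(u)=N(u)^2\in\,]0,1[,\qquad F(u)=Au-q(u)u.$$
Then $F(u)\perp u$. A unit vector $u\in C_\sigma$ satisfies $q(u)\le M(\sigma)$, so $\inf_uq(u)=0$. We write $L(r)=\log(e/r)$ for $0<r\le1$.

The next lemma says that the tangential part $F(u)$ of $Au$ does not vanish, and that it dominates the radial part when $q(u)$ is small.

**Lemma 3.2.** *For each $\bar q\in\,]0,1[$, there is $c>0$ such that*
$$\|F(u)\|^2\ge c\,q(u)^2L(q(u))^{3/2}$$
*for every unit vector $u$ with $q(u)\le\bar q$.*

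*Proof.* Write $q=q(u)$ and $\varphi(\tau)=\|Q_\tau u\|^2$, so that $q=\int\varphi\,dm$. Given $s\in\,]0,1[$, Lemma 3.1 provides $\sigma$ with $\varphi(\sigma)=s$. By (3.2) and the monotonicity of $\varphi$,
$$\sqrt s\,\|F(u)\|\ge\langle F(u),Q_\sigma u\rangle\ge\int\min\{\varphi,s\}\,dm-sq.\tag{3.4}$$
We use this inequality with two choices of $s$.

Step 1. Small values of $q$.

Write $L=L(q)$, and take $s=L^{-3/2}$ and $h=\sqrt s/10$. Since $\sqrt\varphi$ is nondecreasing and $5$-Lipschitz, we have $\varphi\ge s/4$ on $[\sigma-h,+\infty[$. Hence $M(\sigma-h)\le4q/s$, and
$$M(\sigma)=M(\sigma-h)^{e^h}\le\left(\frac{4q}s\right)^{1+h}\le16L^3q^{1+h}\le16e\,L^3\exp\left(-\frac{L^{1/4}}{10}\right)q.$$
Thus there is an absolute constant $q_*\in\,]0,1[$ such that $q<q_*$ implies $M(\sigma)\le q/4$ and $s\le1/4$. As $\varphi\le1$, the integral in (3.4) is at least $q-M(\sigma)$. We obtain $\sqrt s\,\|F(u)\|\ge q/2$, that is,
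$$\|F(u)\|^2\ge\tfrac14q^2L^{3/2}\qquad(q<q_*).$$

Step 2. The range $q_*\le q\le\bar q$.

Put $\varepsilon=\min\{q_*,1-\bar q\}$ and take $s=1/2$. Then (3.4) becomes
$$\sqrt2\,\|F(u)\|\ge J:=\int\min\{\varphi,1-\varphi\}\,dm.$$
Integrating only over $\tau<\sigma$, or only over $\tau\ge\sigma$, we get
$$J\ge q-M(\sigma),\qquad J\ge(1-q)-(1-M(\sigma)).$$
Hence $J\ge\varepsilon/2$ unless $\varepsilon/2\le M(\sigma)\le1-\varepsilon/2$. In the latter case, $\sigma$ lies in a compact interval depending only on $\varepsilon$. Since $\varphi$ is $10$-Lipschitz, we have $1/4\le\varphi\le1/2$ on $[\sigma-1/40,\sigma]$, and therefore
$$J\ge\tfrac14\bigl(M(\sigma-1/40)-M(\sigma)\bigr).$$
The right-hand side has a positive minimum on that interval. So $\|F(u)\|$ has a positive lower bound depending only on $\bar q$. Since $q^2L(q)^{3/2}$ is bounded on $]0,1[$, the lemma follows. $\square$

We state the next lemma with two extra sequences of parameters, which are needed on the sphere.

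**Lemma 3.3.** *Let $\{v_n\}_{n\ge0}$ be nonzero vectors of $V$, and put $q_n=q(v_n/\|v_n\|)$. Suppose that*
$$v_n=\kappa_n\bigl((1+a_n)v_{n+1}+\lambda_nAv_{n+1}\bigr),$$
*where $0<\kappa_n\le1$, $0\le\lambda_n\le\Lambda$, and $0\le a_n\le\Lambda\lambda_nq_{n+1}$. If $q_0\le\bar q<1$, then*
$$\|v_n\|\ge\|v_0\|\exp\bigl(-\Gamma L(q_0)^{-1/2}\bigr)\qquad(n\ge0),$$
*where $\Gamma$ depends only on $\Lambda$ and $\bar q$.*

*Proof.* Fix $n$, and write $u=v_{n+1}/\|v_{n+1}\|$, $F=F(u)$, and
$$b_n=1+a_n+\lambda_nq_{n+1},\qquad\mu_n=\lambda_n/b_n.$$
Then $1\le b_n\le(1+\Lambda)^2$, $\mu_n\le\Lambda$, $\mu_nq_{n+1}\le1$, and
$$v_n=\kappa_nb_n\|v_{n+1}\|(u+\mu_nF).\tag{3.5}$$
By (3.3),
$$N(u)N(u+\mu_nF)\ge\langle Au,u+\mu_nF\rangle=q_{n+1}+\mu_n\|F\|^2.$$
Using $\mu_nq_{n+1}\le1$, we deduce
$$q_n\ge\frac{(q_{n+1}+\mu_n\|F\|^2)^2}{q_{n+1}(1+\mu_n^2\|F\|^2)}\ge q_{n+1}+\mu_n\|F\|^2.\tag{3.6}$$
In particular, $\{q_n\}$ is nonincreasing, and Lemma 3.2 applies at every step with the same constant $c$. From (3.5) and (3.6),
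$$\log\frac{\|v_n\|}{\|v_{n+1}\|}\le(b_n-1)+\tfrac12\mu_n^2\|F\|^2\le(1+\Lambda)^3\mu_nq_{n+1}+\tfrac\Lambda2(q_n-q_{n+1}).\tag{3.7}$$

It remains to sum $\mu_nq_{n+1}$. If $q_n>2q_{n+1}$, then $\mu_nq_{n+1}\le\Lambda(q_n-q_{n+1})$. If $q_n\le2q_{n+1}$, then (3.6) and Lemma 3.2 give
$$\mu_nq_{n+1}\le\frac{q_n-q_{n+1}}{c\,q_{n+1}L(q_{n+1})^{3/2}}\le\frac2c\int_{q_{n+1}}^{q_n}\frac{dr}{rL(r)^{3/2}}.$$
Therefore
$$\sum_{n=0}^\infty\mu_nq_{n+1}\le\Lambda q_0+\frac4cL(q_0)^{-1/2}.$$
Since $q_0\le L(q_0)^{-1/2}$, summing (3.7) completes the proof. $\square$

We can already deduce the result for Hilbert spaces.

**Theorem 3.4.** *On every infinite-dimensional real Hilbert space $V$, there is a strictly convex differentiable function $G$ with nonexpansive gradient and unique minimizer $0$ such that the following hold for every $v_0\ne0$:*

(i) *if $\{\lambda_n\}$ is bounded and positive with $\sum_n\lambda_n=\infty$, then the sequence $v_{n+1}=(I+\lambda_n\nabla G)^{-1}v_n$ converges weakly to $0$, and $\inf_n\|v_n\|>0$;*

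(ii) *the solution of $v'=-\nabla G(v)$ with $v(0)=v_0$ converges weakly to $0$, and $\inf_{t\ge0}\|v(t)\|>0$.*

*Proof.* Let $G=N^2/2$. If $v\ne v'$, then $Q_\tau v-Q_\tau v'\to v-v'$ as $\tau\to+\infty$, and so
$$\langle Av-Av',v-v'\rangle\ge\int\|Q_\tau v-Q_\tau v'\|^2\,dm>0.$$
Thus $G$ is strictly convex. Weak convergence to the minimizer is classical; see [5] for (i) and [6] for (ii).

In (i), we have $v_n=v_{n+1}+\lambda_nAv_{n+1}$. Hence no $v_n$ vanishes, and Lemma 3.3 applies with $\kappa_n=1$ and $a_n=0$.

In (ii), the solution never vanishes, by uniqueness for Lipschitz differential equations. For $u=v/\|v\|$ and $q=q(u)$, we compute
$$u'=-F(u),\qquad q'=-2\|F(u)\|^2,\qquad(\log\|v\|)'=-q.$$
Lemma 3.2 gives $q\le-q'/(2c\,qL(q)^{3/2})$. Therefore $\int_0^\infty q\,dt<\infty$, which proves (ii). $\square$

## 4. RESOLVENTS WITH NO CONVERGENT NONCONSTANT ORBIT

In this section, $H$ is infinite-dimensional and $o$ is an interior point of $X$. We apply Section 3 to $V=o^\perp$. Fix an integer $p\ge3$ such that $w_0=\cos(\operatorname{diam}X)-1/p>0$, and put
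$$v(x)=x-\langle x,o\rangle o,\qquad w(x)=\langle x,o\rangle-\frac1p,\qquad g(x)=\frac{N(v(x))^p}{w(x)^{p-1}}.$$
The function $g$ is continuously differentiable on the open half-space $\{w>0\}$ of $H$. On $X$, we have $w\ge w_0$ and $\|v(x)\|=\sin d(x,o)$. Thus $g$ vanishes at $o$ and is positive elsewhere on $X$.

**Lemma 4.1.** *The function $g$ is strictly convex on $X$.*

*Proof.* Let $x_0,x_1\in X$ be distinct. Their midpoint is $y=(x_0+x_1)/(2\kappa)$, where $\kappa=\cos(d(x_0,x_1)/2)<1$. Let $\bar N>0$ and $\bar w>0$ be the averages of the values of $N\circ v$ and $w$ at $x_0$ and $x_1$. Then $N(v(y))\le\bar N/\kappa$. With $t=\langle y,o\rangle\le1$, Bernoulli's inequality gives
$$\frac{\bar w}{w(y)}=\frac{\kappa t-1/p}{t-1/p}\le1-\frac p{p-1}(1-\kappa)<\kappa^{p/(p-1)}.$$
Since $(a,b)\mapsto a^p/b^{p-1}$ is convex on $[0,+\infty[\,\times\,]0,+\infty[$, we obtain
$$g(y)<\frac{\bar N^p}{\bar w^{p-1}}\le\frac{g(x_0)+g(x_1)}2.$$
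The continuity of $g$ finishes the proof. $\square$

The following is our main result.

**Theorem 4.2.** *Let $H$ be an infinite-dimensional real Hilbert space, $X$ a closed convex subset of $S_H$ with $\operatorname{diam}X<\pi/2$, and $o$ an interior point of $X$. There is a continuous bifunction $f\colon X\times X\to\mathbb R$ satisfying (E1)–(E4), with $\operatorname{Equil}f=\{o\}$, for which the following hold:*

(i) *for every $x\in X\setminus\{o\}$, the orbit $\{R_f^nx\}$ is $\Delta$-convergent to $o$, but $\ell_f(x)>0$ and the orbit has no convergent subsequence;*

(ii) *for every bounded sequence $\{\alpha_n\}$ of positive numbers and every $x_0\in X\setminus\{o\}$, the sequence $x_{n+1}=R_{\alpha_nf}x_n$ satisfies $\lim_nd(x_n,o)>0$;*

(iii) *if $\eta>0$ and the closed ball of radius $\eta$ about $o$ lies in the interior of $X$, then*
$$\sup\{\ell_f(x)\mid d(x,o)=\eta\}=\eta.$$

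*Proof.* Let $f(z,y)=g(y)-g(z)$. By Lemma 4.1, $f$ satisfies (E1)–(E4), and $\operatorname{Equil}f=\{o\}$. We proceed in three steps.

Step 1. Compute the resolvent at interior points.

Let $\alpha>0$, and suppose that $z=R_{\alpha f}x$ is interior to $X$. The point $z$ minimizes $\alpha g-\log\langle x,\cdot\rangle$ on $X$. Hence $\alpha\nabla g(z)-x/\langle x,z\rangle$ is a multiple of $z$, where $\nabla$ is the gradient in $H$. Taking the inner product with $z$ determines the multiple, and we obtain
$$x=\langle x,z\rangle\Bigl(\bigl(1-\alpha\langle\nabla g(z),z\rangle\bigr)z+\alpha\nabla g(z)\Bigr).\tag{4.1}$$
Write $N=N(v(z))$ and $w=w(z)$. Then
$$\nabla g(z)=\frac{pN^{p-2}}{w^{p-1}}Av(z)-\frac{(p-1)N^p}{w^p}\,o,\qquad\langle\nabla g(z),z\rangle=-\frac{N^p}{w^p}\bigl(1-\langle z,o\rangle\bigr).$$
Projecting (4.1) onto $V$, we get
$$v(x)=\langle x,z\rangle\bigl((1+a)v(z)+\lambda Av(z)\bigr),\tag{4.2}$$
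where
$$\lambda=\frac{\alpha pN^{p-2}}{w^{p-1}},\qquad a=\frac{\lambda N^2(1-\langle z,o\rangle)}{pw}.$$
In particular, $z=o$ implies $x=o$. If $z\ne o$, then $\|v(z)\|\le1$ gives
$$0\le\lambda\le\frac{\alpha p}{w_0^{p-1}},\qquad0\le a\le\frac{\lambda}{pw_0}\,q\!\left(\frac{v(z)}{\|v(z)\|}\right).\tag{4.3}$$

Step 2. Prove (ii) and (i).

By (2.4), $d(x_n,o)$ is nonincreasing. By Step 1, no $x_n$ equals $o$. Suppose that $d(x_n,o)\to0$. Then a tail of $\{x_n\}$ lies in the interior of $X$. By (4.2) and (4.3), the corresponding tail of $\{v(x_n)\}$ satisfies the assumptions of Lemma 3.3. It follows that $\|v(x_n)\|=\sin d(x_n,o)$ is bounded away from zero, a contradiction. This proves (ii).

Taking $\alpha_n=1$, we get $\ell_f(x)>0$ for $x\ne o$. The orbit is $\Delta$-convergent to $o$ by Theorem 2.1. A convergent subsequence would therefore have limit $o$, which is impossible. This proves (i).

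Step 3. Prove (iii).

Let $x=(\cos\eta)o+(\sin\eta)u$, where $u\in V$ is a unit vector with $q(u)\le1/2$. By (2.4), the whole orbit of $x$ is interior to $X$, and $\ell_f(x)\le\eta$. Lemma 3.3 gives
$$\sin\ell_f(x)\ge\exp\bigl(-\Gamma L(q(u))^{-1/2}\bigr)\sin\eta,$$
with $\Gamma$ independent of $u$. Since $\inf_uq(u)=0$, the assertion follows. $\square$

## 5. LIMITING DISTANCES FOR GENERAL EQUILIBRIUM PROBLEMS

In Theorem 4.2, the limiting distance $\ell_f(x)$ is positive for every $x\ne o$. One may ask for a still stronger example, such as one with $\ell_f(x)\ge c\,d(x,o)$ for a constant $c>0$. In this section, we show that no bifunction satisfying (E1)–(E4) has this property.

**Lemma 5.1.** *Let $K$ be a nonempty closed convex subset of $X$, and let $f\colon K\times K\to\mathbb R$ satisfy (E1)–(E4). Then the following hold:*

(i) $d(R_fx,R_f^2x)\le d(x,R_fx)$ *for every $x\in X$;*

(ii) *for every interior point $z$ of $K$, there is $\xi\in z^\perp$ such that*
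$$f(z,y)\ge\frac{d(y,z)}{\sin d(y,z)}\langle\xi,y\rangle\qquad(y\in K\setminus\{z\}).$$

*Proof.* (i) Put $s_0=d(x,R_fx)$ and $s_1=d(R_fx,R_f^2x)$. By (2.3) with $x_1=x$ and $x_2=R_fx$, together with the triangle inequality,
$$\frac{\cos(s_0+s_1)}{\cos s_0}+\frac1{\cos s_1}\le2\cos s_1.$$
This is equivalent to $\sin s_1\tan s_1\le\sin s_1\tan s_0$, so $s_1\le s_0$.

(ii) By Theorem 2.2, $\psi=f(z,\cdot)+a$ is nonnegative for some $a\in\mathbb R$. Define $\Psi(sy)=s\psi(y)$ for $s>0$ and $y\in K$.

We claim that $\Psi$ is convex. Let $s_0y_0+s_1y_1=sy$, where $s_0,s_1>0$ and $y_0,y_1\in K$ are distinct. Put $D_i=d(y,y_i)$ and $D=D_0+D_1=d(y_0,y_1)$. Then
$$\frac{s_0}s=\frac{\sin D_1}{\sin D}\ge\frac{D_1}D,\qquad\frac{s_1}s=\frac{\sin D_0}{\sin D}\ge\frac{D_0}D.$$
Since $\psi$ is convex and nonnegative, $s\psi(y)\le s_0\psi(y_0)+s_1\psi(y_1)$. This proves the claim.

The convex function $\Psi$ is finite and lower semicontinuous on a neighborhood of $z$ in $H$. It is therefore continuous at $z$ and has a subgradient $\zeta$ there. By homogeneity, $\langle\zeta,z\rangle=a$, and $\langle\zeta,\cdot\rangle\le\psi$ on $K$. Put $\xi=\zeta-az$. For $y\in K\setminus\{z\}$, let $D=d(y,z)$, and let $y_s$ be the point of $[z,y]$ at distance $s$ from $z$. Then
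$$\frac sDf(z,y)\ge f(z,y_s)\ge a(\cos s-1)+\frac{\sin s}{\sin D}\langle\xi,y\rangle.$$
Dividing by $s$ and letting $s\downarrow0$, we obtain (ii). $\square$

**Theorem 5.2.** *Let $X$ be a closed convex subset of $S_H$ with $\operatorname{diam}X<\pi/2$, and $K$ a nonempty closed convex subset of $X$. Suppose that $f\colon K\times K\to\mathbb R$ satisfies (E1)–(E4) and that $\operatorname{Equil}f=\{o\}$, where $o$ is interior to $X$. Then there is a sequence $\{y_k\}$ in $X$ such that*
$$\inf_kd(y_k,o)>0\qquad\text{and}\qquad\lim_{k\to\infty}\ell_f(y_k)=0.$$

*Proof.* Fix $\eta\in\,]0,\pi/4[$ with $B(o,2\eta)\subset X$. Call $z\in K\cap B(o,\eta)$ *blocked* if there is a unit vector $u\perp z$ such that
$$\langle u,R_fx\rangle\le0,\qquad\text{where }x=(\cos\eta)z+(\sin\eta)u.$$

Step 1. Dispose of the case in which every neighborhood of $o$ contains a blocked point.

For a blocked point $z$ and the corresponding $x$, we have $\langle x,R_fx\rangle\le\cos\eta$. Hence (2.4) gives
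$$\cos\ell_f(x)\ge\langle R_fx,o\rangle\ge\frac{\cos(\eta+d(z,o))}{\cos\eta}.$$
Also $d(x,o)\ge\eta-d(z,o)$. Letting $z$ tend to $o$, we obtain the desired sequence.

From now on, we assume that $B(o,2\delta)$ contains no blocked point, where $0<2\delta<\eta$.

Step 2. Show that every point of $B(o,\delta)$ lies in the range of $R_f$.

Suppose that $y\in B(o,\delta)\setminus K$. Then $z=P_Ky$ lies in $B(o,2\delta)$. By (2.1), the unit vector $u$ in the direction of $y-\langle y,z\rangle z$ satisfies $\langle u,\cdot\rangle\le0$ on $K$. So $z$ is blocked, a contradiction. Thus $B(o,\delta)\subset K$.

Now let $z\in B(o,\delta)$. Take $\xi$ from Lemma 5.1 (ii), and write $\xi=bu$ with $b\ge0$ and a unit vector $u\perp z$. Put
$$\theta=\min\{\eta,\arctan b\},\qquad x=(\cos\theta)z+(\sin\theta)u\in X,\qquad z'=R_fx.$$
Suppose that $D=d(z,z')>0$. Let $\beta=\langle u,z'\rangle$ and
$$\gamma=\frac{\langle x,z'\rangle}{\langle x,z\rangle}=\cos D+\beta\tan\theta>0.$$
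By (E2), Lemma 5.1 (ii), and (2.2),
$$0\ge f(z,z')+f(z',z)\ge\frac D{\sin D}\left(b\beta+\frac1\gamma-\cos D\right).$$
It follows that
$$(b-\tan\theta)\beta\le2\cos D-\gamma-\frac1\gamma<0.$$
Since $b\ge\tan\theta$, this forces $b>\tan\theta$ and $\beta<0$. Then $\theta=\eta$ and $z$ is blocked, a contradiction. Hence $R_fx=z$.

Step 3. Follow orbits backward.

Take $z_0\in B(o,\delta)\setminus\{o\}$. As long as $z_j\in B(o,\delta)$, Step 2 provides $z_{j+1}\in X$ with $R_fz_{j+1}=z_j$. Since $z_0$ is not a fixed point, $s=d(z_1,z_0)$ is positive. Lemma 5.1 (i) gives $d(z_{j+1},z_j)\ge s$, and so (2.4) gives
$$\langle z_{j+1},o\rangle\le(\cos s)\langle z_j,o\rangle.$$
After finitely many steps, we therefore reach a point $z_j$ with $d(z_j,o)\ge\delta$. Its orbit passes through $z_0$, so $\ell_f(z_j)\le d(z_0,o)$. Letting $z_0$ tend to $o$ yields the desired sequence. $\square$
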